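# Rank guarantees for Pareto optimal coalitions of fixed size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ players with complete preference lists fill $k\ge2$ rooms of fixed capacities, each at least 2, and that every player judges a room by her best roommate. We ask how good a roommate can be promised to everybody, whatever the preferences are. Let $q=\lceil n/r\rceil$, where $r$ is the smallest capacity. We prove that some Pareto optimal assignment gives every player one of her first $O(q^{124})$ choices, and that no guarantee below $q$ is possible. For a fixed number of equal rooms, the guarantee is thus bounded independently of the number of players. For $k$ rooms of equal size $r$, it also lies between $2k-1$ and $\lceil 50k\ln r\rceil$. As a consequence of the main result, every digraph whose minimum out-degree exceeds an absolute constant has a bisection in which each vertex keeps an out-neighbour.

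## 1 Introduction

Whoever divides people into rooms or school classes would like to promise each of them the company of someone they like. Pareto optimality makes no such promise. It excludes changes that help somebody and harm nobody, but it says little about the player who is worst off.

We work in the model of Cseh, Fleiner and Harján [6]. Players rank each other, every room must be filled exactly, and a player evaluates her room by either her best or her worst roommate. As in [6], POA stands for Pareto optimal assignment. That paper determines the complexity of verifying and of finding a POA. We study two questions about what a POA can deliver.

1. Given the capacities, what is the smallest $g$ such that, for all complete preferences, some POA gives every player a best roommate of rank at most $g$?
2. Must $g$ grow if the rooms grow in proportion while their number stays the same?

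A uniformly random assignment shows that $g=O(q\log n)$. The main task is to remove the dependence on $n$.

### 1.1 Related literature

**Hedonic games.** Aziz, Brandt and Harrenstein [3] study Pareto optimality under best- and worst-player preferences when coalition sizes are free. In that setting the grand coalition gives everybody her first choice. Our questions arise once best-roommate preferences are combined with fixed sizes, as in [6].

**Friendly partitions.** Draw an arc from each player to each of her first $g$ choices. We then seek a partition in which every vertex has an out-neighbour in its own part. Without size constraints, $k$ such parts exist exactly when there are $k$ disjoint cycles. Thomassen [11] proved that large out-degree forces these cycles, and Alon [1] gave a linear bound. The threshold is $(2+o(1))k$ by [4], and $2k-1$ for large $k$ by [14]. These results do not control the sizes of the parts.

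Alon [2] and Minařík, Moran and Skotnica [10] consider such partitions for school classes. The latter ask whether constant out-degree allows any two given vertices to be separated, and they prove this under a bound on the in-degrees.

**Bisections.** Yang, Bai, Wang and Wu [12, Problem 2] ask whether large minimum out-degree forces a bisection whose sides have minimum out-degrees at least $s$ and $t$. Their case $s=t=1$ is our second question for two equal rooms. To our knowledge it was open for general digraphs. The recent preprint [13] splits a digraph of minimum out-degree $4s$ into parts of minimum out-degrees at least $s$ and 1, without prescribing their sizes. The Győri–Lovász theorem [7, 9] does prescribe sizes, but it needs high connectivity, which large out-degree does not provide.

### 1.2 Our contribution

All results concern complete lists, with or without ties.

- If the best roommate counts, then $\max\{q,2k-1\}\le g=O(q^{124})$ for all capacities (Theorems 1 and 3). So $q$ determines the guarantee up to a polynomial. We have not optimised the exponent.
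- For $k$ rooms of equal size $r$, we have $g\le\lceil50k\ln r\rceil$ (Theorem 2).
- If the worst roommate counts, nothing better than the last rank can be guaranteed (Theorem 1).
- We answer the separation question of [10] and the case $s=t=1$ of the bisection problem of [12] affirmatively, with a large absolute constant as the out-degree (Corollary 1).

## 2 Preliminaries

### 2.1 Problem definition

There are $n$ players and $k\ge2$ rooms with capacities $r_1,\dots,r_k\ge2$ that sum to $n$. Put $q=\lceil n/\min_i r_i\rceil$, so that $k\le q$. The *rank* of $y$ for $x$ is one plus the number of players whom $x$ strictly prefers to $y$. When the best roommate counts, a player compares assignments by the smallest rank among her roommates. When the worst roommate counts, she uses the largest rank.

**Definition 1.** The *guarantee* $g(r_1,\dots,r_k)$ is the least $g$ such that every profile of complete lists admits a POA, for best-roommate preferences, in which every player has a roommate of rank at most $g$.

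Pareto improvements preserve this property, and every sequence of them is finite. It therefore suffices to find any assignment with the property.

Digraphs have no loops or parallel arcs, but opposite arcs are allowed. A nonempty vertex set is *friendly* if each of its vertices has an out-neighbour in it. To prove $g(r_1,\dots,r_k)\le g$, we may assume $g<n-1$, break ties, and join each player to her first $g$ choices. It is then enough to partition this digraph into friendly sets of sizes $r_1,\dots,r_k$.

### 2.2 Relevant known results

Besides the theorems of Hall and Menger and the Chernoff bounds, we use two results.

**Theorem A (Chen et al. [5]).** *Let a digraph have $m$ sinks and positive supplies at its other nodes. Suppose that a flow routes the supplies to the sinks so that supply plus inflow is at most $c$ at every node, sinks included. Then the nodes can be partitioned into in-trees rooted at the sinks, each of total supply at most $c(1+\ln m)$.*

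**Theorem B (Lev [8, Corollary 1]).** *Let $A_1,\dots,A_h\subseteq[0,l]$ be sets of integers, each with at least $m\ge3$ elements, and none contained in an arithmetic progression of difference greater than 1. If $h\ge2\lceil(l-1)/(m-2)\rceil$, then $A_1+\dots+A_h$ contains a block of consecutive integers of length $h(m-1)$.*

## 3 Easy cases

**Theorem 1 (Lower bounds, strict and complete lists, $r_i$-person rooms).** *We have $g(r_1,\dots,r_k)\ge\max\{q,2k-1\}$. There is also a profile in which every assignment gives some player a worst roommate of rank $n-1$.*

*Proof.* Let everybody rank the others in the order $1,2,\dots,n$. A roommate of player $n$ lives with her last choice. Now suppose that everybody has a roommate of rank at most $2k-2$. Every room then contains one of the players $1,\dots,2k-1$, and she needs a second one. This is impossible with $k$ rooms.

Next let player $i$ rank $i+1,i+2,\dots$ modulo $n$. If everybody has a roommate of rank at most $g$, the smallest room contains a cycle with at most $\min_i r_i$ steps, each of length at most $g$. The steps sum to a positive multiple of $n$, so $g\ge q$. ∎

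**Theorem 2 (Upper bound, complete lists, best roommate counts, $r$-person rooms).** *For $k$ rooms of capacity $r$, the guarantee is at most $\lceil50k\ln r\rceil$.*

*Proof.* Let $g=\lceil50k\ln r\rceil<n-1$, so that $r>200$. Put $m=\lfloor r/4\rfloor$, and note that $m-1\ge r/5$. Choose $2k$ disjoint $m$-sets of vertices uniformly at random. The probability that a given vertex has no out-neighbour in $j$ given sets is at most $(1-g/n)^{jm}\le r^{-10j}$.

Call a chosen set bad if it is not friendly or if more than $n/4$ vertices have no out-neighbour in it. This has probability at most $m(1-g/n)^{m-1}+4r^{-10}\le2r^{-9}$. Hence more than $k$ sets are bad with probability at most $4r^{-9}$. The probability that some vertex has no out-neighbour in at least $k/2$ of the sets is at most $rk\,4^kr^{-5k}<1/2$. Fix an outcome in which neither event occurs, and put $k$ sets that are not bad into the $k$ rooms.

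At least $3n/4$ players remain, and as many beds. Join a player to a bed if she has an out-neighbour in the set placed in its room. Each vertex of this bipartite graph is adjacent to at least half of the opposite side. Hall's theorem gives a perfect matching. ∎

## 4 Rooms of arbitrary size

**Theorem 3 (Upper bound, complete lists, best roommate counts, $r_i$-person rooms).** *There is an absolute constant $C$ with the following property. Let $q\ge2$ be an integer, and let $r_1,\dots,r_k\ge n/q$ be integers that sum to $n$. Every $n$-vertex digraph of minimum out-degree at least $Cq^{124}$ has a partition into friendly sets of sizes $r_1,\dots,r_k$. Consequently $g(r_1,\dots,r_k)=O(q^{124})$.*

Let $Q=C_0q$, where $C_0$ is a sufficiently large integer constant, and put

$$\Gamma=Q^4,\quad a=5Q^5,\quad M=10a^2,\quad K=MQ,\quad \Pi=18K^3Q,\quad \sigma=3K\Pi^2,\quad d=5K\sigma\Pi .$$

Then $d=O(q^{124})$. From now on we fix a digraph on a vertex set $V$ with minimum out-degree at least $2d$.

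We first cut $V$ into small friendly sets, which fill the rooms approximately. We then correct the errors by moving vertices of the following kind.

**Definition 2.** A *tail* of a friendly set $P$ is a possibly empty set $T\subseteq P$ with two properties. First, $P\setminus T$ is friendly. Second, from each $y\in T$ start two paths in $T$, possibly of length zero, that share only $y$. One of them ends at a vertex with an out-neighbour in $P\setminus T$. The other ends at a vertex with an out-neighbour $x(y)\notin P$, which we fix and call the *exit* of $y$.

**Proposition 1.** *There are a partition of $V$ into friendly sets, called pieces, a tail $T_P$ of each piece $P$, and an integer $s\ge1$ such that:*

- **(P1)** *every piece has at most $n/\Gamma$ vertices;*
- **(P2)** *if $|P|>s$, the pieces smaller than $P$ have at least $\Gamma|P|$ vertices in total;*
- **(P3)** $\sum_P\min\{|T_P|,s\}\ge\Gamma s$.

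We prove Proposition 1 in Section 5. The next lemma adapts the usual argument for the two-part case of the Győri–Lovász theorem.

**Lemma 1.** *Let $T$ be a tail of $P$, let $X\subseteq V\setminus P$, and call $y\in T$ good if $x(y)\in X$. There is a chain $\emptyset=S_0\subsetneq\dots\subsetneq S_m\subseteq T$ in which each step adds at most one good vertex and $S_m$ contains all good vertices. For each $j$, the set $P\setminus S_j$ is friendly, and every vertex of $S_j$ has an out-neighbour in $S_j\cup X$.*

*Proof.* Let $S$ be the current set. We maintain that every vertex of $T\setminus S$ can reach $P\setminus T$ within $P\setminus S$.

Call $z\in T\setminus S$ a candidate if it has an out-neighbour in $S\cup X$. While a good vertex remains outside $S$, its path towards its exit contains a candidate. Let $R(z)$ consist of the vertices of $T\setminus S$ all of whose paths to $P\setminus T$ within $P\setminus S$ contain $z$. Choose a candidate $z$ with $R(z)$ minimal.

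If $y\in R(z)\setminus\{z\}$, then $R(y)\subseteq R(z)\setminus\{z\}$, so $y$ is not a candidate. All out-neighbours of $y$ in $P\cup X$ therefore lie in $R(z)$. If such a $y$ were good, both of its paths would have to contain $z$. So only $z$ can be good in $R(z)$.

Add $R(z)$ to $S$. Each added vertex has an out-neighbour in the new $S\cup X$. Each remaining vertex has a path to $P\setminus T$ that avoids $z$, and hence avoids $R(z)$. ∎

*Proof of Theorem 3.* We may assume $k\ge2$. Put $b=4q$, $h=8b$ and $u=2h(k-1)$, so that $\Gamma\ge12b^2u$. List the pieces by non-increasing size, and let the *type* of a piece be its position modulo $b$. In any final segment of the list, the pieces of one type have total size at most a $1/b$ share of the segment's total plus the size of its largest piece. Call $\min\{|T_P|,s\}$ the *value* of $P$.

*Step 1: reserving pieces.* For each piece $P$ with a nonempty tail, at least $|T_P|/b$ tail vertices have their exits in pieces of one common type. By (P3), there are types $\alpha,\beta$ such that the pieces of type $\alpha$ for which this common type is $\beta$ have total value at least $\Gamma s/b^2$.

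Mark every piece independently with probability $1/2$. With probability at least $1/4$, a piece $P$ as above is unmarked and at least $|T_P|/(2b)$ of its tail vertices have exits in marked pieces of type $\beta$. Fix a marking for which the family $\mathcal G$ of such pieces has value at least $\Gamma s/(4b^2)\ge3us$. In particular, $|\mathcal G|\ge3u$.

Apply Lemma 1 to $P\in\mathcal G$ with $X=V\setminus P$. All tail vertices are then good, so $S_1$ is a single vertex. It can move from $P$ to another piece, the *target* of $P$, leaving both friendly. A loopless digraph with out-degrees at most one is 3-colourable. Hence we can choose $u$ *donors* in $\mathcal G$, none of which is the target of a donor.

Without the donors and their targets, $\mathcal G$ still has value at least $us$. From these pieces we greedily form $h(k-1)$ disjoint groups, each of value in $[s,2s)$.

Give each room $i<k$ exactly $h$ groups and $2h$ donors. Give room $k$ the marked pieces of type $\beta$ and the donors' targets, and let $X$ be their union. Call all pieces placed so far *reserved* and the others *free*. By (P1), the number of vertices in reserved pieces is at most

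$$2n/b+(u+2)n/\Gamma\le n/q. \tag{1}$$

*Step 2: an interval of sizes.* Consider a group whose tails have $m\ge s$ vertices in total. Run the chains of Lemma 1 for its pieces one after another. The number of vertices that the group hands over to room $k$ can take at least $m/(2b)$ values in $[1,m]$. Some window of $s$ consecutive integers contains at least $\nu=\lceil s/(4b)\rceil$ of them.

Two donors can hand over 0, 1 or 2 further vertices. Up to translation, a group and two donors thus provide a subset of $[0,s+1]$ with at least $\nu+2$ elements, two of them consecutive. Since $h\ge2\lceil s/\nu\rceil$ and $h(\nu+1)>s$, Theorem B applies. For each $i<k$ there is an integer $c_i$ such that room $i$ can keep any number of its reserved vertices in $[c_i,c_i+s]$. These choices are independent for different rooms, and all vertices involved retain an out-neighbour in their room.

*Step 3: placing the free pieces.* Give room $i<k$ a quota of $r_i-c_i$ free vertices. Give room $k$ the quota that makes the sum of the quotas equal to the number of free vertices. By (1), all quotas are nonnegative.

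Place the free pieces in order of non-increasing size. Suppose that the next piece $P$ has more than $s$ vertices, and let $\Sigma\ge\Gamma|P|$ be the total size of the smaller pieces. At most $2\Sigma/b+(u+2)|P|\le\Sigma/2$ of their vertices are reserved. So at least $k|P|$ free vertices are still unplaced, and $P$ fits into the remaining quota of some room.

A piece of size at most $s$ goes to a room $i<k$ with remaining quota at least $s$ if there is one, and to room $k$ otherwise. In the end, every room $i<k$ has remaining quota in $[0,s]$. Indeed, if no small piece went to room $k$, the remaining quotas are nonnegative and sum to zero.

By Step 2, we can now fill rooms $1,\dots,k-1$ exactly. Room $k$ is then filled exactly too. ∎

**Corollary 1.** *There is an absolute constant $d_0$ such that every $n$-vertex digraph of minimum out-degree at least $d_0$ splits into friendly sets of sizes $j$ and $n-j$, for each integer $j\in[n/3,2n/3]$. If the minimum out-degree is at least $d_0+1$, any two vertices are separated by some partition into two friendly sets.*

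*Proof.* The first claim is Theorem 3 with $q=3$. To separate $v$ from $w$, delete $v$ and add $3n$ new vertices, each with the out-neighbourhood of $v$ and no in-neighbours. Take a friendly bisection. The new vertices do not fit on one side, so both sides contain an out-neighbour of $v$. Delete the new vertices and put $v$ on the side opposite to $w$. ∎

The reduction in the second part follows [10].

## 5 Finding the pieces

The obstacle is that a single cycle can force many vertices into its part, because all their routes run into it. We turn a cycle into a finished piece only when little depends on it. Otherwise we set the dependent vertices aside in an acyclic structure, or share them among many cycles.

Phase I produces pieces of decreasing scales. Phase II continues at one fixed scale. Phase III distributes what was set aside and creates the tails.

The contraction below and the cycles in in-neighbourhoods are due to Thomassen [11]. Combining them with counting and random colouring follows Alon [1]. Threshold closures are also used in [13].

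### 5.1 Atoms

We maintain a partition of $V$ into *classes*, each of which is a piece or an *atom*. Pieces are friendly sets. They may grow, but they never merge with each other or lose vertices. An atom is a set with a *root* that all its vertices can reach within the set. A union of classes is friendly if every root in it has an out-neighbour in it.

Atoms are *active* or *passive*. Pieces and passive atoms are called *inactive*.

- An active atom has a *list* of out-neighbours of its root. They lie outside the atom, and no two of them lie in the same atom. Such a list will always meet at least $2K$ classes.
- A passive atom is given a *short list* of $K$ out-neighbours of its root, lying in $K$ different classes other than itself. Some passive atoms receive this list with a delay.

Until the end of Phase II, passive atoms do not change and short lists meet only inactive classes, so short lists stay valid. We write $A\to B$ if the list or short list of $A$ meets $B$. In Phase II we also protect certain vertex sets, called *demands*, each with at most one vertex in any atom.

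For the current scale $\tau$, the *weight* of an atom is $\omega(A)=\min\{1,|A|/\tau\}$. The atom is *heavy* if $\omega(A)>1/2$. The total weight of the atoms will never exceed $4M$, so fewer than $8M$ atoms are heavy. The weight of a piece is the sum of the weights that its atoms had when they entered it.

We use three operations.

- **Retiring.** An active atom whose list meets at least $K$ inactive classes becomes passive, with a short list in these classes.
- **Contracting.** An arc $A\to B$ between atoms is *contractible* if $\omega(A)+\omega(B)\le1$, there is no arc $B\to A$, and no list, short list or demand meets both atoms. We then replace them by $A\cup B$, with the root and list of $B$. In Phases I and II we contract only active atoms.
- **Taking a $\theta$-closure.** Starting from a union of classes, we repeatedly add an active atom that has at least $\theta$ list elements in the current set.

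**Lemma 2.** *At any time, every nonempty set $S$ of non-root vertices of atoms has at least two out-neighbours outside $S$.*

*Proof.* Let $x$ be the last vertex of $S$ to have stopped being a root. Just before that contraction, $x$ had out-neighbours in two classes other than its own. If such a class was a piece, it is disjoint from $S$. If it was an atom, its root is not in $S$, so the path from $x$ to this root first leaves $S$ at a vertex of the atom. Each of the two classes thus contains an out-neighbour of $S$ outside $S$. ∎

**Lemma 3.** *Suppose that there are $m>(2d)^{11}$ active atoms, each with a list of size $\ell\in\{d,2d\}$, and that no retiring or contracting is possible. Let $E$ be a set of at most $\ell^7$ atoms that includes all atoms meeting a demand. Then there is a cycle $Z$ of at most $\ell$ active atoms that avoids $E$, has weight at most 1, and has at most $\ell^5$ active in-neighbours.*

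We call such a cycle a *seed*.

*Proof.* Work in the digraph of active atoms. Call an atom bad if it lies in $E$, has weight above $1/\ell$, or has in-degree above $\ell^4$. There are at most $\ell^7+4M\ell+m/\ell^3\le2m/\ell^3$ bad atoms. So fewer than $m/(\ell+1)$ atoms are bad or have a bad in-neighbour. At least $m/(\ell+1)$ atoms have in-degree at most $\ell$. Choose such an atom $B$ that is not bad and has no bad in-neighbour.

Since $B$ cannot retire, it has more than $K$ active out-neighbours, and one of them is not heavy. The arc to it is not contractible, so $B$ has an in-neighbour.

If $B$ lies on a 2-cycle, take this cycle. Otherwise, since no arc $A\to B$ is contractible, every in-neighbour $A$ of $B$ has an in-neighbour that also points to $B$. The in-neighbourhood of $B$ then contains a cycle. In both cases the cycle has at most $\ell$ atoms, none of them bad. ∎

### 5.2 Phase I: lowering the scale

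Initially every vertex is an active atom with a list of size $2d$. The initial scale $\tau_0$ is the power of two with $n/(4M)<\tau_0\le n/(2M)$. We repeatedly apply the first applicable rule.

1. Stop if the passive atoms weigh at least $a$, or at least $2a$ active atoms are heavy, or at most $(2d)^{11}$ atoms are active.
2. If the active atoms weigh at most $M$, halve $\tau$.
3. Retire an atom or contract an arc.
4. Take a seed $Z$, with $E=\emptyset$, and let $X$ be its $(d/K)$-closure. If $\omega(X)<a$, make $X$ a piece. Otherwise stop.

An active list has fewer than $d/K$ elements in each piece, so it meets at least $2K$ classes.

Let *stage* $i$ be the period with $\tau=\tau_i=\tau_0/2^i$, and let $f$ be the last stage. Rules 3 and 4 remove active weight less than $a$. Just before a halving, the active weight therefore exceeds $M-a$, and more than $M-3a$ of it lies on atoms that are not heavy. In particular $\tau\ge2$, so $\tau$ remains an integer. After the halving, the active weight lies in $[2M-6a,2M]$ and the passive weight is below $2a$. The total weight thus stays below $4M$, and we have the following facts.

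- **(F1)** Fewer than $4a$ atoms of size above $\tau_i$ exist at the start of stage $i$. They are never contracted afterwards, and no new ones arise. No atom ever has size above $\tau_0$.
- **(F2)** In each stage $i<f$, pieces of total weight at least $M-7a$ are created, each of weight below $a$.
- **(F3)** When the rules stop, the active atoms weigh more than $M-a$.

Two of the reasons for stopping require further action, in which we choose at most $16K^2$ active atoms as *anchors* and make them passive.

If we stopped because of heavy atoms, we take $2a$ of them as anchors.

If we stopped in Rule 4, choose each atom of $Z$ as an anchor independently with probability $4K^2/d$. The expected number of anchors is at most $8K^2$. At most $(2d)^5$ atoms have $d/(2K)$ or more list elements in $Z$. Each of them points to fewer than $K$ anchors with probability at most $e^{-K/4}$. So we can fix at most $16K^2$ anchors such that each of these atoms points to at least $K$ anchors. Every other atom of $X\setminus Z$ points to at least $d/(2K)\ge K$ atoms of $X\setminus Z$ that were added before it. We make the atoms of $X\setminus Z$ passive in their order of addition, with short lists among the anchors and the earlier atoms of $X\setminus Z$. They weigh at least $a-1$.

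In all cases, we now retire atoms for as long as possible. Every remaining active list meets fewer than $K$ inactive classes, so at least $d$ of its elements lie in active atoms. We shorten it to exactly $d$ such elements.

An anchor whose old list meets $K$ inactive classes receives a short list in them. For each other anchor, $d$ elements of its old list lie in distinct active atoms. These elements form a demand, and the anchor is its *client*.

### 5.3 Phase II: a fixed scale

From now on $\tau=\tau_f$. Clients are passive atoms that are waiting for their short lists. *Discharging* a demand means giving short lists to all its clients and deleting it.

A piece created in this phase is built from a seed, and is *open* until we close it. At most $\Pi$ pieces will be open at a time. An active atom is *exposed* to an open piece if its list meets the seed of that piece. We maintain two invariants.

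- **(I1)** Every active atom is exposed to at most one open piece, and has more than $\sigma-\Pi$ list elements outside that piece. It has fewer than $\Pi^2$ list elements in any other piece.
- **(I2)** There are at most $17K^2$ demands. Each has between $d-\sigma$ and $d$ vertices, at most one in any atom and fewer than $4\sigma\Pi$ in any piece. Each has at most $d^5$ clients. The root of a client has an out-neighbour in the class of $z$ for all but at most $\sigma$ vertices $z$ of its demand.

Both hold at the start. By (I1), an active list meets at least $(\sigma-\Pi)/\Pi^2\ge2K$ classes. By (I2), the root of a client has out-neighbours in at least $(d-2\sigma)/(4\sigma\Pi)\ge K$ classes. None of these is the client itself, since a client never contains a vertex of its own demand.

**Lemma 4.** *If $\Pi$ pieces are open, we can close at least one of them while preserving (I1) and (I2). Each piece that is closed absorbs active atoms of weight at most $Q/2$. Any short lists assigned in this operation meet only pieces.*

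*Proof.* Let $P_1,\dots,P_\Pi$ be the open pieces, and let $X_t$ be the set of active atoms in the $\Pi$-closure of $P_t$. These sets may overlap.

Regard active atoms and demands as *items*. Atoms keep their weights, and each demand has weight $KQ$. An atom *belongs to* $t$ if it lies in $X_t$. A demand belongs to $t$ if at least $2\sigma$ of its vertices lie in atoms of $X_t$. All items together weigh at most $4M+17K^3Q\le\Pi$.

Choose a minimal nonempty set $J$ of indices such that the items belonging to some index of $J$ weigh at most $|J|$. From now on we consider only these items. By minimality, for every nonempty $I\subseteq J$, the items that belong to no index of $J\setminus I$ weigh at most $|I|$. This is Hall's condition. We can therefore divide the weight of each item among the indices in $J$ to which it belongs, so that every index receives at most 1.

From each atom $A\in X_t$ there are $\Pi$ paths through atoms of $X_t$ to distinct vertices of $P_t$ that share only $A$. Otherwise, by Menger's theorem, fewer than $\Pi$ other atoms and vertices of $P_t$ would separate $A$ from $P_t$. Among the atoms still reachable from $A$, take the one that entered the closure first. It has $\Pi$ list elements in earlier atoms or in $P_t$. These give $\Pi$ distinct members of the separator, a contradiction.

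Now build a flow on the atoms of $\bigcup_{t\in J}X_t$, with the pieces $P_t$, $t\in J$, as sinks. An atom's share for $t$ is supplied at that atom. A demand's share for $t$ is supplied evenly at $2\sigma$ atoms of $X_t$ that meet the demand. Send each such supply evenly along $\Pi$ paths to $P_t$ as above.

Each atom has supply at most $1+\Pi/(2\sigma)\le2$, and every node has inflow at most 1. Theorem A gives in-trees of supply at most $3(1+\ln\Pi)\le Q/2$ each. Add the atoms of each in-tree to its piece, and close the pieces indexed by $J$.

Consider a client of a demand that belongs to an index in $J$. By (I2), at least half of this demand's supply lies on atoms that contain an out-neighbour of the client's root. This supply is at least $KQ/2$, so these atoms enter at least $K$ different pieces. We discharge the demand.

Every other demand has fewer than $2\sigma\Pi$ vertices in the absorbed atoms. By Rule 4 below, it had fewer than $2\sigma$ in each open piece, so (I2) holds. An atom that is still active has fewer than $\Pi$ list elements in each of the closures indexed by $J$. Hence it has fewer than $\Pi^2$ in each newly closed piece, and (I1) holds. ∎

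Phase II repeatedly applies the first applicable rule.

1. Stop if at most $(2d)^{11}$ atoms are active.
2. Retire an atom or contract an arc.
3. If $\Pi$ pieces are open, apply Lemma 4.
4. Let $E$ consist of the atoms that meet a demand and the out-neighbours of exposed atoms. Then $|E|\le17K^2d+\Pi d^6\le d^7$. Take a seed $Z$ avoiding $E$. Let $U$ be the set of active atoms outside $Z$ with at least $d-\sigma$ list elements in $Z$. Let $H$ be the $\Pi$-closure of $U$ among the active atoms outside $Z$.
   - **(a)** If $\omega(H)<1$ and every demand has fewer than $2\sigma$ vertices in $H$, make $Z\cup H$ an open piece.
   - **(b)** Otherwise make the atoms of $H$ passive. Those in $H\setminus U$ receive short lists in earlier atoms of $H$. The roots of $Z$ form a new demand, whose clients are the atoms of $U$. Discharge each old demand that has at least $2\sigma$ vertices in $H$, using short lists in $H$.

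We check the invariants for Rule 4. In case (a), $Z\cup H$ is friendly and weighs at most 2. No demand and no previously exposed list meets $Z$. Each remaining active atom has fewer than $d-\sigma$ list elements in $Z$ and fewer than $\Pi$ in $H$. So both invariants persist.

In case (b), $U$ is nonempty, so $Z$ has between $d-\sigma$ and $d$ atoms. Each of the at most $d^5$ new clients points to all but at most $\sigma$ of them. Each client of a discharged demand has out-neighbours of its root in at least $\sigma\ge K$ atoms of $H$, as required.

The number of demands can increase only when $\omega(H)\ge1$, which happens at most $4M$ times. It therefore stays at most $16K^2+4M\le17K^2$. This is why $U$ is defined by such a high threshold: its atoms have nearly the same out-neighbours, so a single new demand serves all of them.

The phase terminates, since each step reduces the number of active atoms or closes a piece. At the end, make the remaining active atoms passive. Give short lists to them and to the remaining clients, as (I1) and (I2) allow. Call these atoms and the anchors *special*.

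**Lemma 5.** *After Phase II, at most $d^{12}$ atoms are special, and the other atoms induce an acyclic digraph. The atoms weigh at least $a-1$ in total.*

*Proof.* The number of special atoms is at most $(2d)^{11}+17K^2d^5+16K^2\le d^{12}$.

A non-special atom from a set $H$ points only to pieces, to earlier atoms of the same $H$, or to atoms of a later set $H$. So it lies on no cycle of non-special atoms. Every other non-special atom points only to classes that became inactive before it did. Hence there is no such cycle.

If Phase I stopped because few atoms were active, Phase II creates no pieces, and (F3) gives the weight bound. In every other case, Phase I made weight at least $a-1$ passive. ∎

### 5.4 Phase III: creating the tails

All atoms now have short lists, and we drop the remaining demands. Contract contractible arcs $A\to B$ with $A$ not special for as long as possible. The merged atom is special if $B$ was. This keeps the non-special atoms acyclic.

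Let $\mathcal K$ consist of the special atoms, the heavy atoms, and all atoms to which these point. Then $|\mathcal K|\le d^{13}$.

An atom $B\notin\mathcal K$ has no in-neighbours. Otherwise its in-neighbours would be neither heavy nor special, and the first of them in a topological order would have a contractible arc to $B$. It follows that $B$ points only to heavy atoms and to pieces, since any other arc from $B$ would be contractible. So $B$ points to at least $K-8M\ge5M$ pieces.

Label each piece and each atom of $\mathcal K$ independently. The label is 0 with probability $1/2$, and otherwise uniform in $\{1,\dots,5M\}$. We require three properties:

- every atom of $\mathcal K$ points to a class of each positive label;
- the atoms with any one positive label weigh at most $Q$;
- the atoms with label 0 carry at least half of the weight of $\mathcal K$.

The first fails with probability at most $5Md^{13}e^{-Q/10}$. The second fails with probability at most $5M\,2^{-Q}$, since each expected weight is below 1. The third holds with probability at least $1/2$, by symmetry. So we can fix a labelling with all three properties.

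Each atom with a positive label selects a class of the same label to which it points. Every component of the selected arcs contains either exactly one piece or a cycle of atoms. It is therefore friendly, and we make it a piece.

Call the remaining atoms *spare*. They carry at least half of the weight that entered Phase III. The root of each spare atom has out-neighbours in at least $5M$ pieces. Add the spare atoms one at a time to such a piece, always choosing one that has so far received spare weight below 1. This is possible because the total weight is at most $4M$.

Let $T_P$ be the union of the spare atoms added to $P$. It has weight below 2, and each piece gains weight at most $Q+2$ in this phase.

**Lemma 6.** *The set $T_P$ is a tail of $P$.*

*Proof.* The set $P\setminus T_P$ is friendly. Regard it and $V\setminus P$ as two sinks. Every root in $T_P$ has arcs to both sinks.

Suppose that $y\in T_P$ lacks the two required paths. By Menger's theorem, one node $z\ne y$ separates $y$ from both sinks. As $y$ can reach its root, $z\in T_P$. The set of vertices reachable from $y$ in $T_P\setminus\{z\}$ contains no root, and its only possible out-neighbour outside itself is $z$. This contradicts Lemma 2, applied before the spare atoms were added to the pieces. ∎

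### 5.5 The sizes of the pieces

*Proof of Proposition 1.* A piece from Phase I has final weight below $a+Q+2<2a$. Every later piece has final weight at most $2+Q/2+Q+2\le2Q$. An atom of weight $\omega$ has at most $\omega\tau_0$ vertices. So every piece has fewer than $2a\tau_0\le an/M\le n/\Gamma$ vertices, which is (P1).

Let $i<f$. By (F1), fewer than $4a$ pieces from stage $i$ ever receive an atom of size above $\tau_i$. The others have final size below $2a\tau_i$. By (F2), they contain at least $(M-7a-4a^2)\tau_i\ge M\tau_i/2$ vertices in total. If $|P|>4a\tau_f$, there is an $i<f$ with $2a\tau_i\le|P|<4a\tau_i$. The pieces smaller than $P$ then contain at least $M|P|/(8a)\ge\Gamma|P|$ vertices. Thus (P2) holds for all pieces larger than $4a\tau_f$.

Let $w$ be the total weight of the spare atoms. By Lemma 5, $w\ge(a-1)/2$. Each tail has weight below 2, so for every $s\ge2\tau_f$,

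$$\sum_P\min\{|T_P|,s\}\ge w\tau_f. \tag{2}$$

If $w\ge M/4$, put $s=4a\tau_f$. Then (P2) is already proved, and (2) gives (P3) because $M/(16a)\ge\Gamma$.

If $w<M/4$, put $s=2Q\tau_f$. Now (2) gives (P3) because $(a-1)/(4Q)\ge\Gamma$. The atoms entering Phase III weigh at most $2w<M/2$. By (F3), the pieces of Phase II therefore received weight more than $M/2-a$ during that phase, each at most $Q$. Discard the fewer than $4a$ of them that ever receive an atom of size above $\tau_f$. The rest have size at most $s$ each, and together they contain at least $(M/2-a-4aQ)\tau_f\ge M\tau_f/4$ vertices. For $s<|P|\le4a\tau_f$ this is at least $\Gamma|P|$, so (P2) holds in this range too. ∎

## 6 Conclusion

With complete lists and best-roommate preferences, the rank that some POA can guarantee to every player lies between $q$ and a polynomial in $q$, however many players there are. The exponent in our upper bound is large, and the bound improves on a random assignment only for very large rooms.

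We know of no instance that needs more than linear growth. It would be interesting to decide whether $g=O(q)$ always holds, and whether $k$ equal rooms always admit the guarantee $2k-1$. Our step from a good assignment to a Pareto optimal one is existential, so the complexity of finding a POA that meets the guarantee for fixed $q$ is also left open.
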